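# A Constant-Time Caching Policy with Hard Capacity and Optimal Dynamic Regret Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret caching policies have guarantees on every request sequence, but the fast ones are measured only against a cache that never changes. For $N$ items, capacity $C$, and $T$ requests in batches of size $B$, Carra and Neglia obtained regret $\sqrt{C(1-C/N)BT}$. Their policy takes $O(\log N)$ amortized time per request and meets the capacity only in expectation.

We give a policy that stores exactly $C$ items, takes $O(1)$ worst-case time per request, and has a slightly smaller regret bound. We then extend the guarantee to changing benchmarks. A second policy has regret $O(\sqrt{BT(C+P)})$ against every cache schedule with $P$ replacements, for all $P$ at once, even when charged for its own fetches. It takes $O(1)$ expected amortized time. The rate is optimal for $N\ge 2C$, and it holds on every time window up to logarithmic factors.

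## 1 Introduction

A cache must react to every request within a few operations, and it cannot exceed its storage. LRU and LFU meet both requirements, but each performs badly on some traffic patterns. Online learning offers protection against all patterns [2, 3, 4]. Its usual metric is *regret*: the number of hits lost relative to the best fixed allocation in hindsight.

**Limitation of the prior work.** The OGB policy of Carra and Neglia [1] brought gradient-based caching down to $O(\log N)$ amortized time, at the price of a fluctuating occupancy. Ben Mazziane et al. [5] later obtained exact occupancy with a perturbed-leader policy, L-NFPL. Its amortized time is constant as $T\to\infty$, and its regret bound is larger by a factor of at least $2\sqrt2$.

Both policies can lose half of all requests against a benchmark that changes rarely (Sec. 2.2). Methods that track changing benchmarks exist [7, 8, 9], but they update whole decision vectors or take time polynomial in $N$.

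**Contributions.** We introduce *Clipped Perturbed Leader* (CPL) and its adaptive version, ACPL.

- CPL strengthens the main theorem of [1] for all $N,C,B,T$. It has exact occupancy, constant worst-case time, and a smaller bound. The gain in the bound is only a factor $\sqrt{N/(N+1)}$, but it shows that the other two properties cost nothing.
- ACPL keeps this bound up to a factor $1+\varepsilon$. It also attains the optimal regret against changing benchmarks without knowing how much they change.
- With a different noise distribution, CPL has a bound governed by the benchmark's number of misses.

| Policy | Occupancy | Time per request | Fixed benchmark | Benchmark with $P$ replacements |
|---|---|---|---|---|
| OGB [1] | $C$ in expectation | $O(\log N)$ amortized | $\sqrt{\frac{C(N-C)}{N}BT}$ | can be linear for $P=\sqrt T$ |
| L-NFPL [5] | $C$ | $O(1)$ amortized as $T\to\infty$ | about $2\sqrt{2CBT}$ | can be linear for $P=1$ |
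| **CPL** | $C$ | $O(1)$ worst case | $\sqrt{\frac{C(N-C)}{N+1}BT}$ | $O(\sqrt{BT(C+P)})$ if tuned to $P$ |
| **ACPL** | $C$ | $O(1)$ expected amortized | $(1+\varepsilon)\sqrt{\frac{C(N-C)}{N+1}BT}$ | $O(\sqrt{BT(C+P)})$ for all $P$ |

**Roadmap.** Sec. 2 gives the model, and Sec. 3 states the results. Secs. 4 and 5 construct CPL, and Sec. 6 constructs ACPL. Sec. 7 reviews related work, and Sec. 8 concludes. The regret proofs are in the appendices.

## 2 Background and motivation

### 2.1 Online caching

We use the model of [1]. There are $N$ items of equal size, and $1\le C<N$. Define

$$\mathcal F=\Big\{y\in[0,1]^N:\sum_i y_i=C\Big\},\qquad \mathcal X=\mathcal F\cap\{0,1\}^N,$$

$$D=\min\{C,N-C\},\qquad V=\frac{C(N-C)}{N+1}.$$

Then $D/3\le V<D$, and $\frac12\|y-y'\|_1\le D$ for all $y,y'\in\mathcal F$. We identify sets of $C$ items with elements of $\mathcal X$.

The requests $j_0,\dots,j_{T-1}$ are arbitrary and fixed in advance, and $T$ is known. Let $r_t$ be the unit vector of item $j_t$. The cache $x_t$ changes only at multiples of $B$. It depends only on the policy's randomness and on the requests before $\ell(t)=B\lfloor t/B\rfloor$.

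A *window* $I=[t_0,t_1)$ is a union of consecutive batches; the last batch of the horizon may be incomplete. A *comparator* on $I$ is any sequence $y_t\in\mathcal F$, and it may depend on all the requests. Its number of replacements is

$$P(y)=\tfrac12\sum_{t=t_0}^{t_1-2}\|y_{t+1}-y_t\|_1 .$$

The policy's *dynamic regret* and its expected number of fetches are

$$R_I(y)=\sum_{t\in I}\big(y_{t,j_t}-\mathbb E\,x_{t,j_t}\big),\qquad W_I=\tfrac12\sum_{t\in I}\mathbb E\|x_{t+1}-x_t\|_1 .$$

The static regret $R_T$ is the supremum of $R_{[0,T)}(y)$ over request sequences and constant comparators. The main theorem of [1] states that OGB satisfies

$$R_T\le\sqrt{C(1-C/N)BT}.\tag{1}$$

**Time complexity.** Arithmetic operations, memory accesses, and random draws have unit cost. Running times exclude initialization, which takes $O(N\log N)$ for CPL and $O(N\log N\log 2T)$ for ACPL.

### 2.2 Motivation

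**Adversarial trace.** Take $N=2$ and $C=B=1$. Request the two items alternately, in an even number of blocks of length $n$. Let $d$ be the number of past requests for item 1 minus the number for item 2. Suppose a policy holds item 1 with probability $\psi(d)$, where $\psi$ is nondecreasing. In two consecutive blocks its expected number of hits is

$$\sum_{d=0}^{n-1}\big(\psi(d)+1-\psi(d+1)\big)\le n .$$

It therefore misses at least half of the requests, while a comparator with $T/n-1$ replacements misses none.

Following the perturbed leader with a fixed noise law has this form, so it loses $T/2$ against a single replacement. OGB with its prescribed step $\eta=1/\sqrt{2T}$ has $\psi(d)=(1+\eta d)/2$ for $0\le d\le\sqrt T$. It loses $T/2$ when $n=\sqrt T$. On these two traces ACPL loses $O(\sqrt T)$ and $O(T^{3/4})$, respectively.

**Open issues.** To avoid such losses, a policy must forget old requests, and it must do so at an unknown rate. The standard solution runs about $\log T$ learners in parallel. We need to update all of them, choose among them, and maintain exactly $C$ items, in constant total time per request.

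## 3 Solution overview

For $z\in\mathbb R^N$, let $z_{(k)}$ be its $k$-th largest coordinate. A *top set* of $z$ is a maximizer of $\langle z,x\rangle$ over $x\in\mathcal X$.

CPL has a real parameter $K>0$, the *noise width*. Put $M=\lceil K\rceil$. The policy maintains integer scores, starting from $s_0=0$ and $\theta_0=0$:

$$\theta_{t+1}=(s_t+r_t)_{(C)},\qquad s_{t+1}=\operatorname{clip}_{[\theta_{t+1}-M,\ \theta_{t+1}+M]}(s_t+r_t).\tag{2}$$

Here $\operatorname{clip}$ moves each coordinate to the nearest point of the interval.

CPL also maintains a set $S_t$ distributed as the top set of $s_t+u$, and it stores $x_t=S_{\ell(t)}$. The coordinates of $u$ are independent, with density proportional to $e^{\beta v}$ on $[0,K)$. Except in Theorem 3.3, we take $\beta=0$, so the noise is uniform.

**Theorem 3.1.** *CPL stores exactly $C$ items and uses $O(N)$ words. It takes $O(1)$ worst-case time per request, plus $O(1)$ per item exchanged at the end of a batch. For $I=[0,T)$ and every comparator,*

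$$R_I(y)\le\frac{KV}{2}+2\lceil K\rceil P(y)+\frac{BT}{2K},\qquad W_I\le \frac TK .$$

*In particular, $K=\sqrt{BT/V}$ gives $R_T\le\sqrt{VBT}$, which is strictly below the bound in (1).*

The next theorem is our main result. It removes the need to tune $K$ to the comparator.

**Theorem 3.2.** *Let $\varepsilon\in(0,1]$. ACPL stores exactly $C$ items, uses $O(N\log 2T)$ words, and processes $T$ requests in expected time $O(T)$. It has the following guarantees.*

*(a) $R_T\le(1+\varepsilon)\sqrt{VBT}$.*

*(b) For every window $I$ and every comparator $y$,*

$$R_I(y)+W_I=O\Big(\sqrt{B|I|\,\big(P(y)+D\Lambda+\Lambda^3\big)}\Big),\qquad \Lambda=\log_2\frac{2T}{\varepsilon|I|}.$$

*All implied constants are absolute. In particular, for fixed $\varepsilon$ the bound on $[0,T)$ is $O(\sqrt{BT(D+P(y))})$.*

The factor $T(1-C/N)$ in (1) is the expected number of misses of a random cache. It can be replaced by any given bound on the comparator's misses.

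**Theorem 3.3.** *Given $L\in[1,T]$ and $P\ge0$, let $Q=C+2P(1+\ln(1+T/L))$. For suitable $K$ and $\beta$, CPL has the occupancy, time, and memory of Theorem 3.1, and*

$$R_{[0,T)}(y)\le4\sqrt{BLQ}+3BQ$$

*for every comparator with $P(y)\le P$ and $\sum_t(1-y_{t,j_t})\le L$.*

Finally, a standard argument shows that the whole-horizon rate in Theorem 3.2 cannot be improved, whatever the running time.

**Proposition 3.4.** *Let $N\ge2C$, $B\le T$, and $P\ge0$. For every policy, even a fractional one or one that meets the capacity only in expectation, some request sequence and some comparator with $P(y)\le P$ give*

$$R_{[0,T)}(y)\ge\tfrac18\min\big\{T,\sqrt{BT(C+P)}\big\}.$$

## 4 Updating the Scores

### 4.1 Clipping: Main idea

An item far above the $C$-th score is cached whatever the noise, and an item far below it is never cached. Moving such scores toward the threshold erases history without affecting the current decision.

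We call $s'$ a *$K$-clipping* of $s$ if each coordinate is of one of three kinds:

- unchanged;
- *lowered*, with $s_{(C)}+K\le s'_i<s_i$;
- *raised*, with $s_i<s'_i\le s_{(C)}-K$.

**Lemma 4.1.** *If $s'$ is a $K$-clipping of $s$ and $u\in[0,K)^N$, then $s+u$ and $s'+u$ have the same top sets. These sets contain all lowered items and no raised item.*

*Proof.* Let $\tau=(s+u)_{(C)}$, so that $s_{(C)}\le\tau<s_{(C)}+K$. The perturbed score of a lowered item exceeds $\tau$ both before and after clipping. That of a raised item is below $\tau$ both before and after. Hence the sets of items above, at, and below $\tau$ are unchanged, and these sets determine the top sets. ∎

A deterministic sequence $(s_t)$ is *admissible with spread $\Delta$* if $s_0=0$, each $s_{t+1}$ is a $K$-clipping of $s_t+r_t$, and $\max_i s_{t,i}-\min_i s_{t,i}\le\Delta$ for all $t$. The sequence (2) is admissible with spread $2M$.

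The clipping level is computed from the unperturbed scores. The scores are therefore independent of the noise, which the analysis requires.

### 4.2 Clipping: The algorithm

One step of (2) may raise many scores. We postpone this work by storing a vector $\hat s$ such that

$$\hat s_{(C)}=\theta_t,\qquad s_{t,i}=\max\{\hat s_i,\theta_t-M\}.\tag{3}$$

Suppose $j$ is requested. If $\hat s_j=\theta_t+M$, the threshold stays fixed and (2) cancels the increment, so we do nothing.

Otherwise we set $\hat s_j\leftarrow s_{t,j}+1$. Now $\hat s$ and $s_t+r_t$ differ only where both are below $\theta_t$, so $\hat s_{(C)}=\theta_{t+1}\ge\theta_t$. No score exceeds $\theta_{t+1}+M$, and the lower clipping level has not decreased. Thus (3) holds at time $t+1$.

## 5 Updating the Sample

Carra and Neglia point out a conflict between exact occupancy, few replacements, and low complexity when rounding a prescribed probability vector. We avoid it by using the probabilities induced by the noise.

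### 5.1 Maintaining a random top set

Consider integer keys $\kappa\in\mathbb Z^N$ with threshold $\tau=\kappa_{(C)}$. We allow two operations:

- $\mathrm{Inc}(j)$ adds one to $\kappa_j$.
- $\mathrm{Lift}(j,v)$ sets $\kappa_j=v$, provided that $\kappa_j\le v<\tau$.

**Lemma 5.1.** *With $O(N)$ words and $O(1)$ worst-case time per operation, one can maintain $\tau$ and a top set $S$. For fixed initial keys and any fixed sequence of operations, $S$ is uniform over the current top sets. Lift leaves $S$ unchanged. $\mathrm{Inc}(j)$ either leaves $S$ unchanged or replaces one member by $j$.*

*Proof.* Start from a uniform top set and keep its members in an array sorted by decreasing key. Each run of equal keys has a record containing its endpoints. Each member stores its position and a pointer to its run.

Let $A$ be the last run, whose key is $\tau$. Let $b$ count the nonmembers with key $\tau$. The top sets correspond to the subsets of size $|A|$ of the $|A|+b$ items tied at $\tau$.

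To *promote* a member, swap it with the first item of its run, detach it, and increment its key. Then attach it to the preceding run if the keys agree, and create a new run otherwise. This takes constant time.

Lift only writes a key. For $\mathrm{Inc}(j)$ there are four cases.

1. If $\kappa_j>\tau$, promote $j$.
2. If $\kappa_j=\tau$, first exchange $j$ with a uniform member of $A$ if $j\notin S$. Then promote $j$. If $A$ had one member, set $\tau\leftarrow\tau+1$ and $b\leftarrow0$.
3. If $\kappa_j=\tau-1$, increment the key. With probability $|A|/(|A|+b+1)$, exchange $j$ with a uniform member of $A$. In either event, increment $b$.
4. If $\kappa_j<\tau-1$, increment the key.

Lift and cases 1 and 4 do not change the family of top sets. In case 2, the selected subset of the old tied items contains $j$, and its law is invariant under permutations of the other tied items. It is therefore uniform over the new possibilities. Case 3 is a reservoir-sampling step [17]: $j$ is included with the uniform inclusion probability, and the law is invariant under permutations of the other tied items. ∎

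### 5.2 Item selection: The algorithm

To apply Lemma 5.1, we encode the real noise by integers. Let $\alpha=K-\lfloor K\rfloor$. Partition the line into cells $[n,n+\alpha)$ and $[n+\alpha,n+1)$, numbered $2n$ and $2n+1$. Let $U_i$ be the number of the cell containing $u_i$. Then $0\le U_i\le2M-1$.

For integer $s_i$, the value $s_i+u_i$ lies in cell $2s_i+U_i$. The interval $[0,K)$ is a union of whole cells. Hence, given $U$, the perturbed scores in any one cell are independent and identically distributed, with density proportional to $e^{\beta z}$. Given $U$, the top set of $s+u$ is therefore uniform over the top sets of $2s+U$.

CPL uses two copies of the structure in Lemma 5.1. `Scores` has keys $\hat s$, and `Sample` has keys $2\hat s+U$.

```
Algorithm 1: CPL, on a request for item j
  θ ← threshold of Scores
  if ŝ[j] = θ + M: return
  if ŝ[j] < θ − M:
      Scores.Lift(j, θ − M)
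      Sample.Lift(j, 2(θ − M) + U[j])
  Scores.Inc(j)
  Sample.Inc(j); Sample.Inc(j)
```

Both lifts are legal. For the second, the new key is below $2\theta$, while the threshold of `Sample` is at least $2\theta$.

Let $S_t$ be the set held by `Sample`. Given $U$, the sequence of operations is fixed, so $S_t$ has the law of the top set of $\hat s+u$. By (3) and Lemma 4.1, this is also the top set of $s_t+u$.

We keep the symmetric difference between $S_t$ and the actual cache in a doubly linked list, and apply it at the end of each batch. This proves the occupancy, time, and memory claims in Theorems 3.1 and 3.3.

**Replacements.** Define

$$f_i(s)=\Pr[\,i\text{ belongs to the top set of }s+u\,].$$

At time $t$, only $j_t$ can enter the set, and it cannot leave. Hence

$$\Pr[S_{t+1}\ne S_t]=f_{j_t}(s_{t+1})-f_{j_t}(s_t).\tag{4}$$

For $B=1$, any policy with these inclusion probabilities must fetch $j_t$ at least this often.

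## 6 Adapting the Noise Width

ACPL simulates several caches, called *instances*, and copies one of them. Instance $0$ is CPL with $K_0=\sqrt{BT/V}$. Instances $1,\dots,m$ have widths $K_1>\dots>K_m$, which are all the powers of two in $[9B,K_0)$. If there are none, then $m=0$. We have $m=O(\log 2T)$ and

$$2^{-k}K_0\le K_k\le2^{1-k}K_0.\tag{5}$$

### 6.1 Lazy instances

Most requests must reach only a few instances. We achieve this by combining a coarse version of (2) with the randomly shifted grid of Kalai and Vempala [12].

Let $n_{t,i}$ count the requests for $i$ before time $t$. Draw independent phases $\phi_i$ uniformly from $\{0,\dots,K_1-1\}$. The counts and phases are stored once and shared by all instances.

An instance of width $K$ has coarse scores $a_t$. They follow (2) with $M=2$, but receive a request for $j$ only when its count reaches a multiple of $K$. Define

$$s_{t,i}=Ka_{t,i}+(n_{t,i}\bmod K),\qquad w_{t,i}=(\phi_i-n_{t,i})\bmod K .$$

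The instance maintains a top set $S_t$ of the keys $s_t+w_t$. At each fixed time, $w_t$ is uniform on $\{0,\dots,K-1\}^N$.

**Lemma 6.1.** *These scores are admissible with spread $5K$. A request causes at most one replacement, and does so with probability at most $1/K$. All $m$ lazy instances together can be maintained in expected time $O(T)$.*

*Proof.* Let $\theta$ be the coarse threshold after request $t$. Then

$$K\theta\le(s_t+r_t)_{(C)}\le K\theta+K-1.$$

A lowered score remains at least $K(\theta+2)$, and a raised score remains below $K(\theta-1)$. So the update is a $K$-clipping. All scores lie in $[K(\theta-2),K(\theta+3))$, which gives the spread.

Let $j=j_t$. Before clipping, the request adds one to the score of $j$ and subtracts one, modulo $K$, from its noise. Its key is unchanged unless $w_{t,j}=0$, in which case it increases by $K$. This event has probability $1/K$. One exchange with a member of smallest key then suffices to restore a top set. By Lemma 4.1, clipping requires no exchange.

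Maintain $a_t$ as in Sec. 4.2 and Lemma 5.1, so that any key can be computed in constant time. Keep the members in a balanced search tree, with one node and one linked list per distinct key. Their keys lie in $[K\theta,K(\theta+4))$, so a tree operation costs $O(\log K)$. Raised items are not members, and only $j$ can be lowered. Each update therefore needs $O(1)$ tree operations.

The instance has work to do only if

$$K\mid n_{t,j}+1\qquad\text{or}\qquad K\mid\phi_j-n_{t,j}.$$

This happens at most $2T/K$ times in expectation. If it holds for one width, it holds for all smaller widths. We can thus visit the instances in increasing order of width and stop at the first idle one. The total expected time is $O(T+T\sum_{k\ge1}(\log K_k)/K_k)=O(T)$. ∎

### 6.2 Instance selection: The algorithm

Let $S^k_t$ be the set of instance $k$. Its *gain* is

$$g^k_t=\mathbf 1[j_t\in S^k_{\ell(t)}]-\mathbf 1[k\ge1,\ S^k_{t+1}\ne S^k_t]\in[-1,1].$$

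Each level $k\ge1$ has a weight $q^k_t\in[0,1]$, initially zero. Draw independent uniform thresholds $\xi_k\in[0,1]$ once. The *leader* $c_t$ is the largest $k$ with $\xi_k<q^k_t$, or $0$ if there is none. ACPL stores

$$x_t=S^{c_{\ell(t)}}_{\ell(t)} .$$

Level $k$ compares instance $k$ with the mixture of the earlier instances:

$$G^0_t=g^0_t,\qquad d^k_t=g^k_t-G^{k-1}_t,\qquad G^k_t=G^{k-1}_t+q^k_td^k_t .$$

Its parameters are

$$p_k=\frac1{D+k^2},\qquad\gamma_k=\frac{9B}{K_k}\le1,\qquad\delta_k=\frac{\varepsilon\,4^{-k}}{18}.$$

After request $t$, draw a fresh uniform $\omega_t\in[0,1]$. For each $k$ with $\omega_t<p_k$, set

$$q^k_{t+1}=\operatorname{clip}_{[0,1]}\Big(q^k_t+\frac{(q^k_t+\delta_k)(d^k_t-\gamma_k)}{K_k}\Big).\tag{6}$$

The other weights do not change. The offset $\gamma_k$ lets a level gain weight only when its advantage also pays for changes of leader.

**Time complexity.** Each instance keeps membership bits for $S^k_{\ell(t)}$ and the time of its last replacement, so $g^k_t$ can be read in constant time. At the end of a batch, the bits are refreshed from one common list of replacements.

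The updated levels form a prefix of expected length $\sum_kp_k<2$. Their values $d^k_t$ are computed in one pass. If the leader lies beyond this prefix, it is unchanged. Otherwise the same pass finds the new leader.

Each instance also keeps a linked list of its members or of its nonmembers, whichever has size $D$. Moving the cache to another instance then costs $O(D)$ additional time. By (13) in Appendix B, the expected number of leader changes is at most $4T/D$. The total expected time is therefore $O(T)$. Each instance uses $O(N)$ words.

## 7 Related work

No-regret caching was introduced by Paschos et al. [2] and developed in [3, 4]. Mukhopadhyay and Sinha [6] include fetch costs with a fixed benchmark. The closest efficient policies are those of [1] and [5]. The latter already uses uniform noise and the lazy grid of [12], but it does not clip its counters.

Zhang, Lu, and Zhou [8] obtain optimal dynamic regret in online convex optimization by combining gradient learners. Zhang et al. [9] handle switching costs on every interval, with a factor $\sqrt{\log T}$. Mhaisen and Iosifidis [15] treat indicator switching costs. For paging, Daniely and Mansour [7] give interval regret $O(C\sqrt{|I|\log(NT)})$ together with a competitive ratio, in polynomial time per request. Dynamic regret for caches is also studied in [10, 11], and the overhead of parallel learners is reduced in [21, 22]. To our knowledge, none of these works gives a cache update time independent of $N$.

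Several of our ingredients are borrowed. The potential in Appendix A follows the smoothing view of Abernethy et al. [13]. Pruning history to obtain dynamic regret appears, for regularized leaders, in [14]. Runs of equal counters and a rising lower level are familiar from Space-Saving [16]. The chain of two-way comparisons follows [18, 7, 9]. Update (6) is a Prod-type rule [19] with a shifted weight, as in [20]. Exponential and truncated exponential noise are established routes to loss-dependent bounds [12, 23], and related bounds for paging appear in [24].

Our contribution is the clipping rule, its exact constant-time sampler, and the construction that runs and compares all noise widths in constant time.

## 8 Conclusions and perspectives

The guarantee of OGB can be met with a hard capacity constraint in constant worst-case time. In constant expected amortized time, it can be extended to optimal dynamic regret with fetch costs included.

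Our bounds are in expectation and concern requests that do not react to the policy's random choices. We have not evaluated the policies on traces. We do not claim that the leading static constant is optimal, or that the rates are optimal for $C>N/2$. Natural next steps are a worst-case time bound and $O(N)$ memory for ACPL, and a version of Theorem 3.3 that needs no tuning.

## A Proof of Theorem 3.1

Let $F$ be the distribution function of $u_1$. Let $\tau_j$ be the $C$-th largest of the values $s_i+u_i$ with $i\ne j$. It is independent of $u_j$, so

$$f_j(s)=1-\mathbb E\,F(\tau_j-s_j).\tag{7}$$

In particular, increasing another item's score cannot increase $f_j$. By Lemma 4.1, clipping does not change $f_j$.

**Lemma A.1.** *Let $(s_t)$ be admissible with spread $\Delta$, and put $\Psi_0=\mathbb E\sum_{k\le C}u_{(k)}-C\,\mathbb Eu_1$. For any $\beta\ge0$, any window $I=[t_0,t_1)$, and any comparator,*

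$$\sum_{t\in I}\Big(y_{t,j_t}-\int_0^1f_{j_t}(s_t+vr_t)\,dv\Big)\le\Psi_0+\Delta\big(P(y)+D\,\mathbf 1[t_0>0]\big).$$

*Proof.* For $y\in\mathcal F$, define

$$\Psi(s,y)=\mathbb E\max_{x\in\mathcal X}\langle s+u,x-y\rangle\ge0 .$$

We have $\Psi(0,y)=\Psi_0$. Since $x-y$ has coordinate sum zero, $\langle s_t,x-y\rangle\le\Delta D$. Hence $\Psi(s_t,y)\le\Psi_0+\Delta D$ at all times. Set $y_{t_1}=y_{t_1-1}$ and split each step into three parts.

*Request.* The maximum of $\langle s+u,x\rangle$ equals $(s_j+u_j-\tau_j)^+$ plus a term independent of $s_j$. Therefore

$$\Psi(s_t+r_t,y_t)-\Psi(s_t,y_t)=\int_0^1f_{j_t}(s_t+vr_t)\,dv-y_{t,j_t}.$$

*Clipping.* Let $s=s_t+r_t$ and $s'=s_{t+1}$. For each $u$, the vectors $s+u$ and $s'+u$ have a common top set $x^*$. The quantity inside the expectation changes by $\langle s'-s,x^*-y_t\rangle$. This is nonpositive, because $x^*_i=1$ on lowered items and $x^*_i=0$ on raised items.

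*Comparator move.* Since $\mathbb Eu$ has equal coordinates, the change is

$$\langle s_{t+1},y_t-y_{t+1}\rangle\le\tfrac\Delta2\|y_{t+1}-y_t\|_1.$$

Sum these changes over $I$ and use the nonnegativity of the final potential. ∎

Now let the noise be uniform. Since $\mathbb Eu_{(k)}=K(N+1-k)/(N+1)$, we get $\Psi_0=KV/2$.

The function $F$ is $1/K$-Lipschitz. By (7), one request raises any inclusion probability by at most $1/K$, and

$$f_{j_t}(s_t+vr_t)\le f_{j_t}(s_{\ell(t)})+\frac{t-\ell(t)+v}{K}.$$

After integration over $v$, the last term sums to $n^2/(2K)\le nB/(2K)$ over a batch of length $n$. Thus, for every admissible sequence,

$$\sum_{t\in I}\big(y_{t,j_t}-f_{j_t}(s_{\ell(t)})\big)\le\frac{KV}2+\Delta\big(P(y)+D\,\mathbf 1[t_0>0]\big)+\frac{B|I|}{2K}.\tag{8}$$

For CPL, $\mathbb Ex_t=f(s_{\ell(t)})$ and $\Delta=2\lceil K\rceil$, which gives the regret bound. By (4), each request causes a replacement in $S_t$ with probability at most $1/K$. Batching cannot increase the number of fetches, so $W_I\le|I|/K$. ∎

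## B Proof of Theorem 3.2

Occupancy, memory, and time were treated in Sec. 6, subject to (13) below. Fix a window $I=[t_0,t_1)$ and a comparator, and write $P=P(y)$. All sums over $t$ range over $I$.

**Step 1: a single instance.** Consider a lazy instance of width $K$. For the analysis, add independent uniform $[0,1)$ variables to $w_t$. This gives a vector $u$ that is uniform on $[0,K)^N$, and the keys are the integer parts of $s_t+u$.

If $s_{t,j}+u_j\ge\tau_j+1$, the key of $j$ strictly exceeds the $C$-th largest of the other keys, so $j\in S_t$. Hence

$$\Pr[j\in S_t]\ge f_j(s_t)-1/K.$$

Together with Lemma 6.1 and (8), this yields

$$\sum_t\big(y_{t,j_t}-\mathbb Eg^k_t\big)\le\frac{K_kV}2+5K_k(D+P)+\frac{(B+4)|I|}{2K_k}.\tag{9}$$

If $K_0\ge1$, then (9) also holds for $k=0$, directly from (8).

**Step 2: a single level.** Fix $k\ge1$ and omit it from the notation. Put $h_t=d_t-\gamma$. Then $|h_t|\le3$ and $|h_t/K|\le1/3$. For $\sigma\in\{0,1\}$, define

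$$H_\sigma(q)=q-(\sigma+\delta)\ln(q+\delta),\qquad q>-\delta .$$

This function is convex with minimum at $\sigma$, so clipping to $[0,1]$ cannot increase it. Before clipping, (6) multiplies $q_t+\delta$ by $1+h_t/K$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/3$, an update changes $H_\sigma$ by at most

$$\frac{(q_t-\sigma)h_t}{K}+\frac{9(\sigma+\delta)}{K^2}.$$

The update occurs with probability $p$, independently of $(q_t,h_t)$. Take expectations, sum over $t$, and use $9/K\le\gamma$:

$$\sum_t\mathbb E[(\sigma-q_t)h_t]\le\frac Kp\,\mathbb E\big[H_\sigma(q_{t_0})-H_\sigma(\sigma)\big]+(\sigma+\delta)\gamma|I|.$$

On $[0,1]$ we have $H_0(q)-H_0(0)\le q$, and

$$H_1(q)-H_1(1)\le(1+\delta)\ln(1+1/\delta)-1\le\ln(1+1/\delta).$$

Since $q_0=0$ and $(1-q_t)d_t\le(1-q_t)h_t+\gamma$, we obtain

$$-\sum_t\mathbb E[q_t(d_t-\gamma)]\le\frac Kp\,\mathbf 1[t_0>0]+\gamma\delta|I|,\tag{10}$$

$$\sum_t\mathbb E[(1-q_t)d_t]\le\frac Kp\ln(1+1/\delta)+3\gamma|I|.\tag{11}$$

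**Step 3: changes of leader.** Let $Z$ count the times $t\in I$ with $c_{t+1}\ne c_t$. The gains and weights do not depend on the thresholds $\xi_k$. Averaging over the thresholds gives

$$\mathbb Eg^{c_t}_t=\mathbb EG^m_t,\qquad \Pr[c_{t+1}\ne c_t]\le\sum_k\mathbb E|q^k_{t+1}-q^k_t| .$$

By (6), the $k$-th summand is at most $(3p_k/K_k)\,\mathbb E(q^k_t+\delta_k)$. Also $(D+2B)p_k\le3B$. Therefore

$$(D+2B)\,\mathbb EZ\le\sum_{k=1}^m E_k,\qquad E_k:=\gamma_k\sum_t\mathbb E(q^k_t+\delta_k).\tag{12}$$

Since $E_k\le2\gamma_k|I|$ and $\sum_k\gamma_k\le2$, it follows that

$$D\,\mathbb EZ\le4|I|.\tag{13}$$

In a batch with a change of leader, using $c_{\ell(t)}$ instead of $c_t$ loses at most $2B$ in total gain. In any other batch it loses nothing.

The fetches at the end of a batch number at most the replacements made by the instance in use, plus $D$ if the leader changed. Replacements of lazy instances are already charged in their gains. Those of instance $0$ have expectation at most $|I|/K_0$. Setting

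$$Y=\sum_t\big(y_{t,j_t}-\mathbb EG^m_t\big)+\sum_{k=1}^mE_k,$$

we conclude from (12) that

$$R_I(y)\le Y,\qquad R_I(y)+W_I\le Y+|I|/K_0.\tag{14}$$

The same count and (13) give $W_I\le5|I|$, so in all cases

$$R_I(y)+W_I\le6|I|.\tag{15}$$

**Step 4: the chain.** For every $k\in\{0,\dots,m\}$, we have $G^m_t=G^k_t+\sum_{i>k}q^i_td^i_t$. By (10),

$$E_i-\sum_t\mathbb E[q^i_td^i_t]\le K_i(D+i^2)\,\mathbf 1[t_0>0]+2\gamma_i\delta_i|I|.\tag{16}$$

By (5), $\sum_i2\gamma_i\delta_i\le\varepsilon B/K_0$.

For part (a), take $k=0$, $I=[0,T)$, and a constant comparator. Then (14), (16), and Theorem 3.1 give

$$R_T\le\sqrt{VBT}+\frac{\varepsilon BT}{K_0}=(1+\varepsilon)\sqrt{VBT}.$$

For part (b), suppose $K_0\ge1$ and fix any $k\in\{0,\dots,m\}$. The quantity $Y$ is the sum of four terms.

- The regret of instance $k$ is bounded by (9).
- The term $\sum_t\mathbb E(g^k_t-G^k_t)$ is zero for $k=0$. For $k\ge1$ it is bounded by (11), since $g^k_t-G^k_t=(1-q^k_t)d^k_t$.
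- The costs $E_i$ for $1\le i\le k$ sum to at most $36B|I|/K_k$.
- By (16) and (5), the levels $i>k$ contribute at most $O(K_k(D+k^2))+B|I|/K_0$.

Since $\ln(1+1/\delta_k)=O(k+\Lambda)$, inequality (14) gives

$$R_I(y)+W_I=O\Big(K_k\big[P+(D+k^2)(k+\Lambda)\big]+\frac{B|I|}{K_k}\Big).\tag{17}$$

**Step 5: choice of the instance.** Put

$$\Gamma=P+D\Lambda+\Lambda^3,\qquad K^*=\sqrt{B|I|/\Gamma}.$$

If $K^*<9B$, then $|I|<9\sqrt{B|I|\Gamma}$, and (15) proves the claim.

Otherwise $9B\le K^*<K_0$, because $\Gamma\ge D>V$. Let $k$ be the largest index with $K_k\ge K^*$. Then $K_k<2K^*$, since otherwise the power of two in $[K^*,2K^*)$ would be a later width. By (5) and $V\ge D/3$,

$$4^k\le\frac{4K_0^2}{(K^*)^2}\le12\,\frac T{|I|}\,\frac\Gamma D\le24\,\frac T{|I|}\,\Lambda^3\Big(1+\frac PD\Big).$$

Hence $k=O(\Lambda+\nu)$, where $\nu=\ln(1+P/D)$. Now $D\nu\le P$ and $\nu^3=O(P/D)$, so

$$(D+k^2)(k+\Lambda)=O(D\Lambda+D\nu+\Lambda^3+\nu^3)=O(\Gamma).$$

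The right side of (17) is therefore $O(K^*\Gamma+B|I|/K^*)=O(\sqrt{B|I|\Gamma})$. ∎

## C Proof of Theorem 3.3

Choose

$$\delta=\frac LT,\qquad \frac1\beta=\max\big\{B,\,2\sqrt{BL/Q}\big\},\qquad K=\frac{\ln(1+1/\delta)}{\beta}.$$

Then $F(v)=\delta(e^{\beta v}-1)$ on $[0,K]$, and

$$\Psi_0\le C(K-\mathbb Eu_1)=C\int_0^KF(v)\,dv\le\frac C\beta .$$

Since $\beta\le1$, it follows that $\Psi_0+2\lceil K\rceil P\le Q/\beta$.

For every real $z$ and every $v\ge0$, we have $F(z-v)+\delta\ge e^{-\beta v}(F(z)+\delta)$. By (7), increasing any one score by $v$ multiplies $1-f_j+\delta$ by at least $e^{-\beta v}$. Let $\mu_t=1-f_{j_t}(s_{\ell(t)})$ be the policy's miss probability. Then

$$1-f_{j_t}(s_t+vr_t)+\delta\ge e^{-\beta B}(\mu_t+\delta)\qquad(0\le v\le1).$$

Let $L_y\le L$ be the comparator's number of misses. Lemma A.1 and $\delta T=L$ give

$$\sum_t\mu_t+L\le e^{\beta B}\big(L_y+L+Q/\beta\big).$$

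Because $\beta B\le1$, we have $e^{\beta B}\le1+2\beta B$. Hence

$$\sum_t\mu_t-L_y\le4\beta BL+\frac Q\beta+2BQ\le4\sqrt{BLQ}+3BQ.\qquad∎$$

## D Proof of Proposition 3.4

We combine the random requests of [2, 3] with the division into phases of [8]. Let

$$J=\min\{\lfloor T/B\rfloor,\ \lfloor P/C\rfloor+1\},\qquad n=\Big\lfloor \frac{T}{BJ}\Big\rfloor\ge \frac T{2BJ}.$$

In each batch, request a single item repeatedly, chosen independently and uniformly from $\{1,\dots,2C\}$. Every policy has at most $T/2$ expected hits.

Divide the first $Jn$ batches into $J$ phases of $n$ batches, and divide the $2C$ items into pairs. In each phase, the comparator stores the more requested item of every pair. It keeps its last allocation on the remaining requests, where it hits half of them in expectation. It makes at most $C(J-1)\le P$ replacements.

Fix a phase and a pair. Let $X$ be the difference between the numbers of batches requesting its two items, and put $\mu=n/C$. Then $\mathbb EX^2=\mu$ and $\mathbb EX^4\le\mu+3\mu^2$. By Hölder's inequality,

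$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\tfrac12\min\{\mu,\sqrt\mu\}.$$

The comparator's expected number of hits therefore exceeds $T/2$ by

$$\frac{JCB}{2}\,\mathbb E|X|\ge\tfrac14\min\big\{T/2,\ \sqrt{BTCJ/2}\big\}.$$

If $J=\lfloor P/C\rfloor+1$, then $CJ\ge(C+P)/2$. Otherwise $J\ge T/(2B)$, and the minimum equals $T/2$. In both cases the expected regret is at least the claimed bound, so some fixed request sequence attains it. ∎
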